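# Exact Convergence Time for Estimating True Beliefs under Social Pressure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Interacting Pólya Urn model, agents hold fixed inherent beliefs but declare opinions that are pulled toward what their neighbors have said. Tang, Adler, Ajorlou and Jadbabaie showed that a maximum likelihood estimator recovers these beliefs. They gave upper bounds on the time it needs to converge with probability $1-\delta$ and left matching lower bounds open. We determine this time up to a factor $1+o(1)$ on every strongly connected directed network. It equals $C\delta^{-1/\theta}(\log(1/\delta))^{1/\lambda}$, where $\theta$ is explicit and $\lambda$ is a Perron eigenvalue. This sharpens their polynomial bound and corrects their polylogarithmic bounds, which cannot hold with deterministic constants. We then find the optimal error exponents among all estimators and attain them by modifying maximum likelihood. Finally, we give a stopping rule that certifies convergence at confidence $1-\delta$ and typically stops in polylogarithmic time.

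## I. Introduction

What people say in public depends both on what they believe and on what they have heard others say. An observer who wants to forecast private behavior, such as voting, has to separate the two. The observer also needs to know how long to watch before the answer can be trusted.

We study this question in the *Interacting Pólya Urn model* of Jadbabaie et al. [1]. Each of $n$ agents repeatedly declares $0$ or $1$. Her choice is random and follows the past declarations of her neighbors, reweighted by a hidden *bias parameter*. The opinion that this parameter favors is her *inherent belief*.

### A. Background Literature

The model was analyzed on complete graphs in [1]. Its equilibria and consensus conditions on undirected graphs were studied in [2]. The closest work to ours is by Tang et al. [3], who proved that the maximum likelihood estimator (MLE) of each inherent belief is eventually correct. They bounded the time needed for confidence $1-\delta$ by $O(\delta^{-c})$, with a large exponent $c$. Their final result [3, Theorem 6] states the bounds $O(\log(1/\delta))$ without consensus and $O(\log(1/\delta)^{1/\lambda+\epsilon})$ with consensus, for undirected networks. We know of no subsequent improvement or lower bound.

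Our methods draw on the connection between urns and branching processes [4], [5]. Small values of branching processes were studied by Dubuc [6] and by Mörters and Ortgiese [7], whose decomposition at the first branching time we borrow. The idea that atypically slow growth governs estimation errors appears for Galton–Watson processes in [8], [9]. Tails of the last tie in a single two-color urn are studied in [10]. We also use the exponential change of measure of ruin theory [11] and the construction of time-uniform confidence bounds from exponential supermartingales [12].

### B. Contributions

Let $T$ be the last time at which the MLE is wrong about a given agent with inherent belief $1$. The following results hold on all strongly connected directed networks, with or without consensus, including the critical case.

1. **Exact convergence time (Theorem 1).** We prove
$$\mathbb P[T\ge t]\sim C_0\,t^{-\theta_0}(\log t)^{\theta_0/\lambda_0}+C_1\,t^{-\tilde\theta}(\log t)^{\tilde\theta/\tilde\lambda},$$
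and identify all exponents and constants. This settles the question about lower bounds raised in [3]. It also shows that [3, Theorem 6] is incorrect as a bound with deterministic constants (Remark 1).

2. **Optimal estimators (Theorem 2).** In error exponent, every estimator is dominated by one of four explicit estimators, simultaneously for all bias parameters. One of the four is never worse than the MLE and can have an exponentially larger exponent.

3. **A stopping rule (Theorem 3).** An observable time certifies, with error probability at most $\delta$, that the MLE will never be wrong again. In probability, this time satisfies the bounds stated in [3, Theorem 6], with the $\epsilon$ removed when $\lambda<1$.

## II. Model Description

### A. Graph Notation

The network is a strongly connected weighted directed graph on $n$ agents, possibly with self-loops. Its normalized adjacency matrix $W=(w_{j,l})$ is row-stochastic and irreducible. We write $e_j$ for the coordinate vectors and $|x|$ for the sum of the entries of a nonnegative vector. Scalar functions act on vectors entrywise.

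The symbol $\sim$ means that a ratio tends to $1$. Unnumbered constants $c,C>0$ depend on the model parameters and may change between lines.

### B. Inherent Beliefs and Declared Opinions

Agent $j$ has a bias parameter $\gamma_j>0$ and initial values $b_j^0,b_j^1>0$ with $b_j^0+b_j^1=1$. Her inherent belief $\phi_j$ is $1$ if $\gamma_j>1$ and $0$ if $\gamma_j<1$. At each time $t\ge2$ she declares $\psi_{j,t}\in\{0,1\}$. For $a\in\{0,1\}$, let
$$N_j^a(t)=b_j^a+\sum_{\tau=2}^t\mathbb I\{\psi_{j,\tau}=a\},\qquad \mu_j(t)=\frac{(WN^1(t))_j}{t}.$$
Given the history $\mathcal H_t$, the next declarations are independent, and
$$\mathbb P[\psi_{j,t+1}=1\mid\mathcal H_t]=f(\mu_j(t),\gamma_j),\qquad f(\mu,g)=\frac{g\mu}{1+(g-1)\mu}.$$
For fixed $g>0$ and all $\mu\in[0,1]$,
$$\min(1,g)\,\mu\le f(\mu,g)\le\max(1,g)\,\mu,\qquad f(\mu,g)=g\mu+O(\mu^2).\tag{1}$$
Exchanging the two opinions replaces $(\gamma,b^1)$ by $(\gamma^{-1},b^0)$. This is the meaning of "by symmetry" below.

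### C. Consensus and Unanimity

For positive vectors $g$ and $b$, let $\lambda(g)$ be the Perron eigenvalue of $\mathrm{diag}(g)W$, and let $\theta(g,b)=\sum_j g_j(Wb)_j$. Set
$$\lambda_0=\lambda(\gamma),\quad\theta_0=\theta(\gamma,b^1),\qquad\lambda_1=\lambda(\gamma^{-1}),\quad\theta_1=\theta(\gamma^{-1},b^0).$$
In the undirected setting of [2], [3], the criterion for consensus on $a$ is $\lambda_a\le1$. Our proofs do not use this fact.

Let $S_a(t)$ count the declarations, by all agents up to time $t$, that differ from $a$. We call them *dissents* from $a$. The event $F_a(t)=\{S_a(t)=0\}$ is *unanimity* on $a$ up to time $t$.

### D. Intuition for the Convergence Time

A late error about an agent who believes $1$ arises in two ways. The network may stay unanimous on $0$ for a long time, so that she appears to favor $0$. Alternatively, it may stay unanimous on $1$, after which she declares a short burst of $0$'s. Unanimity up to time $t$ produces evidence of order only $\log t$, so such a burst can overturn it. Both events have polynomially small probability, and they give the two terms of Theorem 1.

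### E. Organization of Results

Section III defines the estimators. Section IV reduces late errors to long unanimous histories, and Section V computes their probability. Section VI treats arbitrary estimators, and Section VII analyzes the stopping rule.

## III. Estimators for Inferring Inherent Beliefs

Fix an agent $i$ with $\gamma_i\neq1$, and put $m_a=(Wb^a)_i$. Define
$$Z(t)=\sum_{\tau=1}^{t-1}\big(\psi_{i,\tau+1}-\mu_i(\tau)\big),\qquad I(t)=\sum_{\tau=1}^{t-1}\mu_i(\tau)\big(1-\mu_i(\tau)\big).$$
These are the score and the observed information for $\log\gamma_i$ at $\gamma_i=1$. Let $\mathrm{maj}(t)=\mathbb I\{\mu_i(t)>1/2\}$ be the majority opinion seen by agent $i$.

**Definition 1 (MLE [3]).** Let $\hat\phi_i(t)=\frac12+\frac12\,\mathrm{sign}\,Z(t)$. Its last error time and its convergence time are
$$T=\sup\{t:\hat\phi_i(t)\ne\phi_i\},\qquad t^*(\delta)=\min\{t:\mathbb P[T\ge t]\le\delta\}.$$

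Our modification gives a default answer when there is little information.

**Definition 2 (Guarded estimators).** For $d=(d_0,d_1)\in\{0,1\}^2$, let
$$\hat\phi_i^{\,d}(t)=\begin{cases}\mathbb I\{Z(t)>0\}&\text{if }I(t)\ge(\log t)^2,\\ d_{\mathrm{maj}(t)}&\text{otherwise.}\end{cases}$$

## IV. Reduction to Unanimous Histories

We first show that a network with few dissents has probably been unanimous for a long time, and that many dissents produce much information. We then bound the chance of an error in each situation.

### A. Preliminaries

The three lemmas of this subsection hold for every bias vector. Lemmas 1 and 2 apply to opinion $1$ by symmetry.

**Lemma 1.** *We have $\mathbb P[F_0(t)]\sim K(\gamma,b^1)\,t^{-\theta_0}$, where*
$$K(g,b)=\prod_{j=1}^n\frac{\Gamma(1+(g_j-1)(Wb)_j)}{\Gamma(1-(Wb)_j)}.$$

*Proof.* With $x_j=(Wb^1)_j\in(0,1)$, the probability equals
$$\prod_j\prod_{\tau=1}^{t-1}\frac{\tau-x_j}{\tau+(\gamma_j-1)x_j}=K(\gamma,b^1)\prod_j\frac{\Gamma(t-x_j)}{\Gamma(t+(\gamma_j-1)x_j)}.$$
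The $j$th factor of the last product is asymptotic to $t^{-\gamma_jx_j}$. ∎

**Remark 1.** On $F_0(t)$ we have $Z(t)<0$ for $t\ge2$. If $\gamma_i>1$, it follows that $t^*(\delta)\ge c\,\delta^{-1/\theta_0}$ on every network, contrary to [3, Theorem 6]. The proof there uses [3, Proposition 3], which requires a deterministic lower bound on the accumulated drift. The lower bounds inserted into it hold only after a random time. This issue does not affect the consistency results or the polynomial bound of [3].

**Lemma 2.** *There are $p,\rho,C>0$ such that, for all integers $1\le r\le t$ and all $h\ge1$,*
$$\mathbb P[S_0(r)\ge1,\ S_0(t)\le h]\le Ch^pt^{-\theta_0}(r/t)^\rho,\qquad\mathbb P[S_0(t)\le h]\le Ch^pt^{-\theta_0}.$$

*Proof.* Let $\Delta=\min_l\sum_j\gamma_jw_{j,l}>0$, and choose $\theta_0<q<q'<\theta_0+\Delta$. Suppose $S_0(\tau)=k\ge1$, and let $\pi$ be the conditional probability of at least one dissent at time $\tau+1$.

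We bound $\pi$ in two ways. Since $N^1(\tau)\ge b^1+e_l$ for some $l$, monotonicity of $f$ and (1) give
$$\pi\ge(\theta_0+\Delta)/\tau-C/\tau^2\ge q'/\tau$$
beyond a deterministic time $\tau_1$. Also, some agent has made at least $k/n$ dissents and is observed by some agent, so $\pi\ge ck/\tau$. Together these give, for $\tau\ge\tau_1$ and a sufficiently large constant $p\ge1$,
$$1+\frac kp\le\pi\tau\Big(\frac1{q'}+\frac1{cp}\Big)\le\frac{\pi\tau}q.$$
Bernoulli's inequality gives $1-(1+1/k)^{-p}\ge(1+k/p)^{-1}$. Hence
$$\mathbb E[S_0(\tau+1)^{-p}\mid\mathcal H_\tau]\le k^{-p}\Big(1-\frac{\pi}{1+k/p}\Big)\le k^{-p}e^{-q/\tau}.$$
Iterate this bound, using that $S_0$ is nondecreasing for the steps before $\tau_1$. By Markov's inequality, on $\{S_0(u)\ge1\}$,
$$\mathbb P[S_0(t)\le h\mid\mathcal H_u]\le Ch^p(u/t)^q\qquad(u\le t).$$

By Lemma 1 and (1), the first dissent occurs at time $u$ with probability at most $Cu^{-\theta_0-1}$. Summing over $u\le r$ proves the first claim with $\rho=q-\theta_0$. For the second, take $r=t$ and add $\mathbb P[F_0(t)]$. ∎

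**Lemma 3.** *There are $c_1,c,C>0$ such that, for $a\in\{0,1\}$, integers $r\ge2$, and $L>0$,*
$$\mathbb P\big[S_a(r)\ge L,\ \exists\,\tau\ge2nr:\ \mathrm{maj}(\tau)=a,\ I(\tau)<c_1L\big]\le Ce^{-cL}.$$

*Proof.* We treat $a=0$. The argument uses only $\mu_i(\tau)\le1/2$, so it covers $a=1$ by symmetry. Let
$$\alpha=\frac1{2n}\min_{j,l:\,w_{j,l}>0}\min(1,\gamma_j)\,w_{j,l},\qquad x_k=\alpha^{k-1}L/n.$$
Suppose $w_{j,l}>0$, $1\le k<n$, and $N_l^1(kr)\ge x_k$. In each of the next $r$ steps, agent $j$ declares $1$ with conditional probability at least $2x_{k+1}/r$. By comparison with a binomial variable and Chernoff's bound, $N_j^1((k+1)r)\ge x_{k+1}$ except with conditional probability at most $e^{-x_{k+1}/4}$.

Discard these exceptions for all triples $(j,l,k)$, at a total cost of $Ce^{-cL}$. If $S_0(r)\ge L$, then some $l$ has $N_l^1(r)\ge x_1$. Strong connectivity now gives $N_j^1(nr)\ge x_n$ for every $j$.

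Let $\tau\ge2nr$ satisfy $\mu_i(\tau)\le1/2$. There are at least $\tau/8$ integers $u\in[3\tau/4,\tau)$. Since $u\mu_i(u)$ is nondecreasing, each satisfies $x_n/\tau\le\mu_i(u)\le2/3$. Thus $I(\tau)\ge x_n/24$. ∎

### B. Martingales and a Change of Measure

From now on, except in Section VI, we assume by symmetry that $\gamma_i>1$. The MLE is then wrong exactly when $Z(t)\le0$. Let
$$X(t)=\sum_{\tau=1}^{t-1}\big(f(\mu_i(\tau),\gamma_i)-\mu_i(\tau)\big).$$
Since $f(\mu,g)-\mu=(g-1)\mu(1-\mu)/(1+(g-1)\mu)$, the one-step increments satisfy
$$(1-1/\gamma_i)\,\Delta I\le\Delta X\le(\gamma_i-1)\,\Delta I.\tag{2}$$
The next lemma plays the role that Freedman's inequality has in [3].

**Lemma 4.** *For $0<\xi\le1$ and $\ell>0$,*
$$\mathbb P\big[\exists t:\ |Z(t)-X(t)|\ge\xi(I(t)+X(t))+\ell/\xi\big]\le2e^{-\ell}.\tag{3}$$
*With $c_2=(1-1/\gamma_i)/4$, for all $y,h>0$,*
$$\mathbb P[\exists t:\ Z(t)\le c_2I(t)-y]\le2e^{-c_2y},\tag{4}$$
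$$\mathbb P[\exists t:\ Z(t)\le0,\ I(t)\ge h]\le2e^{-c_2^2h}.\tag{5}$$

*Proof.* The martingale $Z-X$ has increments bounded by $1$. Their conditional variance is $f(1-f)\le f(1-\mu_i)\le\Delta I+\Delta X$. Since $e^x\le1+x+x^2$ for $|x|\le1$, both processes $\exp(\pm\xi(Z-X)-\xi^2(I+X))$ are supermartingales. The maximal inequality gives (3).

For $\xi=c_2\le1/4$, (2) gives $(1-\xi)X-\xi I\ge c_2I$. Taking $\ell=c_2y$ proves (4), and taking $y=c_2h$ proves (5). ∎

To handle errors near unanimity on $1$, let $\eta>0$ be the unique solution of
$$\frac{e^\eta-1}{\eta}=\gamma_i.$$
Define
$$\tilde g=\gamma^{-1}+\eta e_i,\qquad\tilde\lambda=\lambda(\tilde g),\qquad\tilde\theta=\theta(\tilde g,b^0)=\theta_1+\eta m_0.$$
Then $\tilde g_i=e^\eta/\gamma_i=\eta/(1-e^{-\eta})>1$. Let $\tilde{\mathbb P}$ be the law of the model with bias vector $\tilde g^{-1}$. Only agent $i$ has changed, and she now believes $0$.

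**Lemma 5.** *For every $E\in\mathcal H_t$, we have $\mathbb P[E,\ T\ge t]\le\tilde{\mathbb P}[E]$.*

*Proof.* Write $g_i=1/\gamma_i$. For $x\in[0,1]$, let
$$h(x)=\log\frac{1+(\tilde g_i-1)x}{1+(g_i-1)x}-\eta x.$$
Then $h(0)=h(1)=0$ and $h'=\eta(1-q)/q$, where
$$q(x)=(1+(\tilde g_i-1)x)(1+(g_i-1)x)>0.$$
Because $g_i<1<\tilde g_i$, the function $(1-q(x))/x$ is affine and increasing. Thus $h'$ can change sign only from negative to positive, and $h\le0$ on $[0,1]$.

With $x=1-\mu_i(\tau)$, the one-step log-likelihood ratio of $\mathbb P$ to $\tilde{\mathbb P}$ equals
$$h(x)+\eta x-\eta(1-\psi_{i,\tau+1})\le\eta\,(\psi_{i,\tau+1}-\mu_i(\tau)).$$
So the likelihood ratio on $\mathcal H_k$ is at most $e^{\eta Z(k)}$. Let $\sigma$ be the first time $k\ge t$ with $Z(k)\le0$. Then $\mathbb P[E,\sigma=k]\le\tilde{\mathbb P}[E,\sigma=k]$, and we sum over $k$. ∎

### C. Combining the Bounds

Write $R(t)=t^{-\theta_0}+t^{-\tilde\theta}$.

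**Proposition 1.** *There are $p,\rho,C>0$ such that, for large $t$ and integers $2\le t_0\le t/(2n)$,*
$$\mathbb P[T\ge t]\le C(\log t)^{2p}R(t),$$
$$\mathbb P\big[T\ge t,\ F_0(t_0)^c\cap F_1(t_0)^c\big]\le C(\log t)^{2p}(t_0/t)^\rho R(t).$$

*Proof.* Take $r=\lfloor t/(2n)\rfloor$ and $L=(\log t)^2$. By Lemma 3 at $\tau=t$ and by (5),
$$\mathbb P[T\ge t,\ S_0(r)\ge L,\ S_1(r)\ge L]\le Ce^{-cL},$$
which decays faster than any power of $t$. By Lemma 5, the second probability in the statement is therefore at most
$$Ce^{-cL}+\mathbb P[S_0(t_0)\ge1,\ S_0(r)\le L]+\tilde{\mathbb P}[S_1(t_0)\ge1,\ S_1(r)\le L].$$
Apply Lemma 2 under each measure, taking the larger $p$ and the smaller $\rho$. Omitting the conditions at $t_0$ gives the first bound. ∎

## V. Exact Convergence Rate for Inferring Inherent Beliefs

After a long unanimous period, dissents behave like a branching process in logarithmic time. We compute the two error probabilities for that process and then transfer them to the urn by a coupling.

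### A. Definition of the Linearized Process

Fix a positive vector $g$ and a nonnegative vector $b\neq0$. Put $J=\mathrm{diag}(g)W$, $\lambda=\lambda(g)$ and $\theta=|Jb|$.

**Definition 3.** The *linearized process* with parameters $(g,b)$ is the continuous-time Markov chain $Y$ with $Y(0)=b$ that jumps by $e_j$ at rate $(JY)_j$. Let
$$A(s)=\int_0^s(WY(u))_i\,du,\qquad U(s)=Y_i(s)-b_i-A(s).$$

The rates are linear, so $Y$ does not explode and $\mathbb E|Y(s)|\le|b|e^{Cs}$. By the usual time-change construction, for a unit-rate Poisson process $\Pi$,
$$U(s)=\Pi(g_iA(s))-A(s).\tag{6}$$

We use three classical results.

**(F1)** If $b=e_j$, then $Y$ is an irreducible multitype pure-birth branching process. Almost surely, $e^{-\lambda s}Y(s)$ converges to a finite random multiple of the positive Perron vector of $J$, and the multiple is nonzero with positive probability [13], [5, Theorem 3.1]. Hence $e^{-\lambda s}A(s)$ has a finite almost sure limit $\mathcal A_j$ with $\mathbb P[\mathcal A_j>0]>0$.

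**(F2)** Suppose the Laplace transforms of a sequence of measures on $[0,\infty)$ converge to $c\,\xi^{-\alpha}$ for all $\xi>0$, where $\alpha>0$. Then their masses on $[0,1]$ converge to $c/\Gamma(1+\alpha)$ [14, Section XIII.1].

**(F3)** Suppose $0<g_i<1$ and $g_i(e^\eta-1)=\eta>0$. Let $\Psi(x)=\mathbb P[\sup_{u\ge0}(\Pi(g_iu)-u)\ge x]$. Lundberg's inequality and the Cramér–Lundberg theorem [11, Chapter IV] state that
$$\Psi(x)\le e^{-\eta x},\qquad\lim_{x\to\infty}e^{\eta x}\Psi(x)=\frac{1-g_i}{g_ie^\eta-1}.$$

### B. Error Probabilities for the Linearized Process

We now take $b$ positive and work in the regime
$$D\to\infty,\qquad s=O(\log D),\qquad s-\lambda^{-1}\log D\to\infty.\tag{7}$$

**Lemma 6.** *The limit*
$$\Xi(g,b)=\frac1{\Gamma(1+\theta/\lambda)}\lim_{z\to\infty}z^{\theta/\lambda}\prod_j\big(\mathbb E\,e^{-z\mathcal A_j}\big)^{b_j}$$
*exists in $(0,\infty)$. In the regime (7),*
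$$\mathbb P[A(s)\le D]\sim\Xi(g,b)\,D^{\theta/\lambda}e^{-\theta s}.$$

*Proof.* For $\epsilon>0$, let $y_\epsilon$ solve
$$y'=J^\top(\mathbf 1-e^{-y})+\epsilon W^\top e_i,\qquad y(0)=0.\tag{8}$$
The right side is nonnegative and bounded on the nonnegative orthant, so $y_\epsilon$ is global and nondecreasing. By (8), the bounded process $\exp(-\epsilon A(u)-y_\epsilon(s-u)^\top Y(u))$ has zero drift for $u\in[0,s]$. It is therefore a martingale, and for every initial state,
$$\mathbb E\,e^{-\epsilon A(s)}=e^{-Y(0)^\top y_\epsilon(s)}.\tag{9}$$

Let $s_\epsilon=\lambda^{-1}\log(1/\epsilon)$. Apply (9) with $Y(0)=e_j$. By (F1) and bounded convergence, for each $u\ge0$,
$$y_{\epsilon,j}(s_\epsilon+u)\to y_{*,j}(u):=-\log\mathbb E\exp(-e^{\lambda u}\mathcal A_j)\in(0,\infty)\qquad(\epsilon\to0).$$
In particular, the entries of $y_\epsilon(s_\epsilon)$ are bounded away from $0$ for small $\epsilon$. Every column of $J$ is nonzero, so (8) gives $y_\epsilon(s_\epsilon+u)\ge cu\mathbf 1$, uniformly in small $\epsilon$.

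Integrating (8) gives
$$b^\top y_\epsilon(s_\epsilon+r)-\theta r=b^\top y_\epsilon(s_\epsilon)+\epsilon r(Wb)_i-\int_0^r(Jb)^\top e^{-y_\epsilon(s_\epsilon+u)}\,du.$$
The integrand is at most $\theta e^{-cu}$. As $\epsilon\to0$ and $r\to\infty$ with $\epsilon r\to0$, the right side therefore tends to the finite number
$$\zeta=b^\top y_*(0)-\int_0^\infty(Jb)^\top e^{-y_*(u)}\,du.$$
Taking the two limits successively shows that $b^\top y_*(r)-\theta r\to\zeta$. Thus $\Xi(g,b)=e^{-\zeta}/\Gamma(1+\theta/\lambda)$.

Finally, fix $\xi>0$ and take $\epsilon=\xi/D$ and $r=s-s_\epsilon$. In the regime (7), equation (9) yields
$$e^{\theta s}D^{-\theta/\lambda}\,\mathbb E\,e^{-\xi A(s)/D}\to e^{-\zeta}\xi^{-\theta/\lambda}.$$
Apply (F2) to the law of $A(s)/D$ multiplied by $e^{\theta s}D^{-\theta/\lambda}$. ∎

Define
$$Q_-(D,s)=\mathbb P\Big[\inf_{u\ge s}U(u)\le D\Big],\qquad Q_+(D,s)=\mathbb P\Big[\sup_{u\ge s}U(u)\ge D\Big].$$

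**Lemma 7.**

*(a) If $g_i>1$, then in the regime (7),*
$$Q_-(D,s)\sim\mathbb P[U(s)\le D]\sim\Xi(g,b)\Big(\frac D{g_i-1}\Big)^{\theta/\lambda}e^{-\theta s}.$$

*(b) If $(g,b)=(\gamma^{-1},b^0)$, then in the regime (7) with $\tilde\lambda$ in place of $\lambda$,*
$$Q_+(D,s)\sim\frac{1-g_i}{\tilde g_i-1}\,e^{-\eta D}\,\Xi(\tilde g,b^0)\Big(\frac D{\tilde g_i-1}\Big)^{\tilde\theta/\tilde\lambda}e^{-\tilde\theta s}.$$

*Proof.* (a) Fix $0<\epsilon<\min(1,g_i-1)$. For $\xi=\pm\epsilon/g_i$, the process $\exp(\xi(\Pi(g_ix)-g_ix)-\xi^2g_ix)$ is a supermartingale in $x$. By the maximal inequality and (6), outside an event of probability $2e^{-\epsilon^2D/g_i}$,
$$|U(u)-(g_i-1)A(u)|\le\epsilon(A(u)+D)\quad\text{for all }u.$$
Since $A$ is increasing, this bound gives
$$A(s)\le\frac{(1-\epsilon)D}{g_i-1+\epsilon}\ \Longrightarrow\ U(s)\le D\ \Longrightarrow\ \inf_{u\ge s}U(u)\le D\ \Longrightarrow\ A(s)\le\frac{(1+\epsilon)D}{g_i-1-\epsilon}.$$
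The exceptional probability is negligible because $s=O(\log D)$. Apply Lemma 6 and let $\epsilon\to0$.

(b) The function $A$ is continuous and increases to infinity. The Markov property and (6) thus give $Q_+(D,s)=\mathbb E\,\Psi(D-U(s))$.

On $[0,s]$, the law of the process with parameters $(\tilde g,b^0)$ has density
$$(\tilde g_i/g_i)^{Y_i(s)-b_i}\,e^{-(\tilde g_i-g_i)A(s)}=e^{\eta U(s)}$$
with respect to the original law. Write $\tilde{\mathbb E}$ for its expectation, and let $\Phi(x)=e^{\eta x}\Psi(x)$. Then
$$Q_+(D,s)=e^{-\eta D}\,\tilde{\mathbb E}\,\Phi(D-U(s)),$$
and $0\le\Phi(x)\le\min(1,e^{\eta x})$ by (F3).

Split the expectation into three parts. On $\{U(s)\le(1-\epsilon)D\}$, the integrand tends uniformly to $(1-g_i)/(\tilde g_i-1)$. By part (a) for $\tilde g$, the event $\{(1-\epsilon)D<U(s)\le(1+\epsilon)D\}$ has $O(\epsilon)+o(1)$ times the probability of $\{U(s)\le D\}$. On the remaining event, the integrand is at most $e^{-\eta\epsilon D}$, which is negligible. Apply part (a) to the first event and let $\epsilon\to0$. ∎

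### C. Coupling with the Urn

Fix $B>0$, and set
$$t_0=\Big\lfloor\frac t{(\log t)^B}\Big\rfloor,\quad t_1=\lceil t(\log t)^B\rceil,\quad H=\sum_{k=1}^{t_0-1}\frac1k,\quad s_\tau=\sum_{k=t_0}^{\tau-1}\frac1k.$$

**Lemma 8.** *Conditionally on $F_0(t_0)$, the urn can be coupled with the linearized process $(\gamma,b^1)$ so that, with probability $1-O(t^{-1/5})$,*
$$\Big|\min_{t\le\tau\le t_1}Z(\tau)-\Big(\inf_{s_t\le u\le s_{t_1}}U(u)-m_1H\Big)\Big|\le t^{-1/2}.$$
*Conditionally on $F_1(t_0)$, the same holds for the process $(\gamma^{-1},b^0)$, with $m_0H-\sup U$ in place of $\inf U-m_1H$.*

*Proof.* On $F_0(t_0)$ we have $N^1(t_0)=b^1$ and $Z(t_0)=-m_1H$. Let $M=t^{1/4}$.

Start from a state $N$ with $|N|\le M$ at a time $\tau\ge t_0$. Compare one urn step with a run of $Y$ of duration $1/\tau$. In both, the increment is $e_j$ with probability $(JN)_j/\tau+O(M^2/\tau^2)$, and has size at least two with probability $O(M^2/\tau^2)$. For the urn, this follows from (1).

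Couple these transitions maximally. The chance of a discrepancy before the size exceeds $M$ is $O(M^2/t_0)$. Since $s_{t_1}=O(\log\log t)$, Markov's inequality gives $\mathbb P[|Y(s_{t_1})|>M]\le(\log t)^{O(1)}/M$. Hence, with probability $1-O(t^{-1/5})$, we have $N^1(\tau)=Y(s_\tau)$ for all $\tau\in[t_0,t_1]$ and $|Y(s_{t_1})|\le M$.

On this event, $\sum_{k=t_0}^{\tau-1}\mu_i(k)$ is a left Riemann sum for $A(s_\tau)$. Its mesh is at most $1/t_0$, and its integrand is monotone with values in $[0,M]$. Therefore
$$|Z(\tau)+m_1H-U(s_\tau)|\le M/t_0.$$
The process $U$ jumps only upward and decreases at rate at most $M$. So for $u\in[s_\tau,s_{\tau+1}]$,
$$U(s_\tau)-M/t_0\le U(u)\le U(s_{\tau+1})+M/t_0.$$
The first claim follows because $2M/t_0\le t^{-1/2}$ for large $t$. For the second, apply the same argument to $N^0$ and $-Z$. ∎

### D. Computing the Convergence Time

Let $\gamma_{\mathrm E}$ denote Euler's constant, and define the positive constants
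$$C_0=K(\gamma,b^1)\,\Xi(\gamma,b^1)\Big(\frac{m_1}{\gamma_i-1}\Big)^{\theta_0/\lambda_0},$$
$$C_1=K(\gamma^{-1},b^0)\,\Xi(\tilde g,b^0)\Big(\frac{m_0}{\tilde g_i-1}\Big)^{\tilde\theta/\tilde\lambda}\,\frac{1-1/\gamma_i}{\tilde g_i-1}\,e^{-\eta m_0\gamma_{\mathrm E}}.$$

**Theorem 1.** *On every strongly connected network, if $\gamma_i>1$, then as $t\to\infty$,*
$$\mathbb P[T\ge t]\sim C_0\,t^{-\theta_0}(\log t)^{\theta_0/\lambda_0}+C_1\,t^{-\tilde\theta}(\log t)^{\tilde\theta/\tilde\lambda}.\tag{10}$$
*Let $(\theta,\lambda)$ be the lexicographically smaller of $(\theta_0,\lambda_0)$ and $(\tilde\theta,\tilde\lambda)$. Let $C_*$ be the corresponding constant, or $C_0+C_1$ if the pairs coincide. Then as $\delta\to0$,*
$$t^*(\delta)\sim\Big(\frac{C_*}\delta\Big)^{1/\theta}\Big(\frac1\theta\log\frac1\delta\Big)^{1/\lambda}.\tag{11}$$
*For $\gamma_i<1$, the same statements hold with the opinions exchanged.*

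*Proof.* With $p,\rho$ from Proposition 1, choose $B$ so that
$$B\min(\rho,\theta_0,\tilde\theta)>2p,\qquad B\min(\lambda_0,\tilde\lambda)>1.$$
Let $E$ be the event that $Z(\tau)\le0$ for some $\tau\in[t,t_1]$. Apply the first bound of Proposition 1 at time $t_1$ and the second at time $t$. This gives
$$\mathbb P[T\ge t]=\sum_{a\in\{0,1\}}\mathbb P[F_a(t_0)]\,\mathbb P[E\mid F_a(t_0)]+o(R(t)).\tag{12}$$
We have
$$H=\log t_0+\gamma_{\mathrm E}+o(1),\qquad s_t=\log(t/t_0)+o(1)=B\log\log t+o(1),$$
and $s_{t_1}=2B\log\log t+o(1)$. Thus Lemma 7 applies at both $s_t$ and $s_{t_1}$ whenever $D=m_aH+o(1)$.

For $a=0$, take $D=m_1H$. By Lemma 8, up to additive errors $O(t^{-1/5})$,
$$Q_-(D-t^{-1/2},s_t)-Q_-(D,s_{t_1})\le\mathbb P[E\mid F_0(t_0)]\le Q_-(D+t^{-1/2},s_t).$$
By Lemma 7(a), both sides are asymptotic to $Q_-(D,s_t)$. This quantity has the order of a power of $\log t$, so the additive errors are negligible. Using Lemma 1, the term $a=0$ of (12) is asymptotic to
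$$K(\gamma,b^1)\,t_0^{-\theta_0}\cdot\Xi(\gamma,b^1)\Big(\frac{m_1\log t}{\gamma_i-1}\Big)^{\theta_0/\lambda_0}\Big(\frac{t_0}t\Big)^{\theta_0}.$$
This is the first term of (10).

For $a=1$, the same argument with Lemma 7(b) gives $\mathbb P[E\mid F_1(t_0)]\sim Q_+(m_0H,s_t)$. The powers of $t_0$ again cancel, since
$$t_0^{-\theta_1}\,e^{-\eta m_0H}\,e^{-\tilde\theta s_t}\sim e^{-\eta m_0\gamma_{\mathrm E}}\,t^{-\tilde\theta}.$$
This gives the second term of (10).

Finally, (10) says that $\mathbb P[T\ge t]\sim C_*t^{-\theta}(\log t)^{\theta/\lambda}$. At $x$ times the right side of (11), this is asymptotic to $x^{-\theta}\delta$, for each fixed $x>0$. Monotonicity in $t$ proves (11). ∎

**Example.** Take two agents with all $w_{j,l}=b_j^a=1/2$ and $\gamma=(2,1/2)$, and let $i=1$. Then $\lambda_0=\lambda_1=\theta_0=\theta_1=5/4$, so there is no consensus and $\tilde\theta>\theta_0$. The total size $|Y|$ is a Yule process of rate $5/4$. Hence each $\mathcal A_j$ is exponential with mean $2/5$, and $\Xi(\gamma,b^1)=5/2$. We obtain
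$$\mathbb P[T\ge t]\sim\frac{5\,\Gamma(3/4)}{8\sqrt\pi}\,\frac{\log t}{t^{5/4}}.$$
The convergence time has order $(\delta^{-1}\log(1/\delta))^{4/5}$. The polynomial bound of [3] gives $O(\delta^{-416/3})$ for this network.

## VI. Bounds for Arbitrary Estimators

We now ask how much of this error is unavoidable. An *estimator* is any sequence of possibly randomized $\{0,1\}$-valued functions of the history. It may use $W$ and the initial values. Its *error exponent* at $\gamma$ is
$$\liminf_{t\to\infty}\frac{-\log\mathbb P_\gamma[\text{it errs at some time }\tau\ge t]}{\log t}.$$
For $d\in\{0,1\}^2$, define
$$\kappa^d(\gamma)=\min\{\theta_a:\ d_a\ne\phi_i\},\qquad\min\emptyset=\infty.$$

**Theorem 2.**

*(a) The estimator $\hat\phi_i^{\,d}$ has error exponent $\kappa^d(\gamma)$ at every $\gamma$ with $\gamma_i\ne1$.*

*(b) For every estimator there is a single $d\in\{0,1\}^2$ such that its error exponent is at most $\kappa^d(\gamma)$ at every such $\gamma$.*

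*Proof.* (a) Consider an error at a time $\tau\in[t,2t)$. If the default was not used, then the MLE is wrong and $I(\tau)\ge(\log t)^2$. By (5) and symmetry, such an error has probability at most $2e^{-c(\log t)^2}$.

Otherwise $I(\tau)<(\log2t)^2$, and $\mathrm{maj}(\tau)=a$ for some $a$ with $d_a\ne\phi_i$. Take $r=\lfloor t/(2n)\rfloor$ and $L=(\log2t)^2/c_1$. By Lemmas 3 and 2, an error of this kind has probability at most
$$Ce^{-cL}+\mathbb P[S_a(r)\le L]\le C(\log t)^{2p}t^{-\theta_a}.$$
Summing over the blocks $[2^kt,2^{k+1}t)$ shows that the exponent is at least $\kappa^d(\gamma)$.

Conversely, on $F_a(t)$ we have $I(t)\le1+\log t$ and $\mathrm{maj}(t)=a$ for large $t$. The estimator then answers $d_a$, and Lemma 1 gives the reverse inequality.

(b) Each event $F_a(t)$ consists of a single history. Let $d_a(t)$ be an answer that the estimator gives on it with probability at least $1/2$. Some pair $d$ equals $(d_0(t),d_1(t))$ for infinitely many $t$, and this pair does not depend on $\gamma$. If $d_a\ne\phi_i$, the error probability at those times is at least $\frac12\mathbb P_\gamma[F_a(t)]\ge ct^{-\theta_a}$. ∎

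In particular, given two bias vectors with different values of $\phi_i$, no estimator has a deterministic polylogarithmic convergence time under both.

The choice $d=(0,1)$ defaults to the majority. For $\gamma_i>1$ it has exponent $\theta_0$, whereas the MLE has exponent $\min(\theta_0,\tilde\theta)$. As $\gamma_i\to\infty$ with the other parameters fixed, these exponents are asymptotic to $m_1\gamma_i$ and $m_0\log\gamma_i$, respectively.

## VII. Certifying Convergence from the Data

The histories that cause late errors carry little information, and an observer can see this. We first bound the typical growth of $I(t)$, and then construct a rule that waits until there is enough evidence.

### A. Growth of the Information

Let $\omega_\lambda(t)$ equal $t^\lambda$ if $\lambda<1$, $t/\log t$ if $\lambda=1$, and $t$ if $\lambda>1$. Put $\lambda_*=\min(\lambda_0,\lambda_1)$.

**Lemma 9.** $\displaystyle\lim_{\epsilon\to0}\limsup_{t\to\infty}\mathbb P[I(t)<\epsilon\,\omega_{\lambda_*}(t)]=0$.

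*Proof.* Let $v$ be the positive left Perron vector of $\mathrm{diag}(\gamma)W$ with $|v|=1$, as in [3]. Set $V(t)=v^\top N^1(t)$. Then $c(1+S_0)\le V\le1+S_0$. The increment $\Delta=V(t+1)-V(t)$ lies in $[0,1]$, and (1) gives
$$\lambda_0V/t-CV^2/t^2\le\mathbb E[\Delta\mid\mathcal H_t]\le CV/t.$$
Since $1/(V+\Delta)\le1/V-\Delta/V^2+\Delta/V^3$, there is a constant $c_3$ such that
$$\mathbb E\Big[\frac1{V(t+1)}\,\Big|\,\mathcal H_t\Big]\le\frac1{V(t)}\exp\Big(-\frac{\lambda_0}t+\frac{c_3}{tV(t)}\Big)+\frac C{t^2}.$$

Following the almost-supermartingale method [15], let $G(t)=\exp(-\sum_{k<t}c_3/(kV(k)))$. Lemma 2 with $h=t^{\theta_0/(p+1)}$ gives $\mathbb E[1/V(t)]\le Ct^{-\theta_0/(p+1)}$. Hence $G$ decreases to an almost surely positive limit $G(\infty)$.

The numbers $x_t=\mathbb E[G(t)/V(t)]$ satisfy $x_{t+1}\le e^{-\lambda_0/t}x_t+C/t^2$. So for $t\geq2$,
$$x_t\le Ct^{-\lambda_0}\sum_{k\le t}k^{\lambda_0-2}\le\frac C{\omega_{\lambda_0}(t)}.$$
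By Markov's inequality,
$$\mathbb P[1+S_0(t)\le\epsilon\,\omega_{\lambda_0}(t)]\le\mathbb P[G(\infty)\le\sqrt\epsilon\,]+C\sqrt\epsilon,$$
which tends to $0$ with $\epsilon$. The same holds for $S_1$ and $\lambda_1$ by symmetry. Now apply Lemma 3 for both opinions, with $r=\lfloor t/(2n)\rfloor$ and $L=\epsilon\,\omega_{\lambda_*}(r)/2$. Since $L\to\infty$ and $\omega_{\lambda_*}(r)\ge c\,\omega_{\lambda_*}(t)$, the claim follows. ∎

### B. The Stopping Rule

For $0<\delta<1$, define
$$\Lambda_k(t)=\frac{I(t)}k+k\log\frac{k^2}\delta,$$
$$\sigma_\delta=\inf\{t:\ |Z(t)|\ge5\Lambda_k(t)\text{ for some integer }k\ge3\}.$$
This rule requires no knowledge of any bias parameter.

**Theorem 3.** *If $\gamma_i\ne1$, then $\sigma_\delta$ is almost surely finite and*
$$\mathbb P\big[\hat\phi_i(t)=\phi_i\text{ for all }t\ge\sigma_\delta\big]\ge1-\delta.$$
*For every $\alpha>0$ there is $M$ such that, for all small $\delta$, with probability at least $1-\alpha$,*
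$$\sigma_\delta\le M\cdot\begin{cases}\log(1/\delta)&\text{if }\lambda_*>1,\\ \log(1/\delta)\log\log(1/\delta)&\text{if }\lambda_*=1,\\ \log(1/\delta)^{1/\lambda_*}&\text{if }\lambda_*<1.\end{cases}\tag{13}$$

*Proof.* By symmetry, assume $\gamma_i>1$. Apply (3) with $\xi=1/k$ and $\ell=\log(k^2/\delta)$. Outside an event of probability $\sum_{k\ge3}2\delta/k^2\le\delta$, we have for all $t$ and all $k\ge3$
$$|Z(t)|<\tfrac43X(t)+\Lambda_k(t),\qquad Z(t)>\tfrac23X(t)-\Lambda_k(t).$$
Suppose the rule stops with index $k$. At that time, the first inequality gives $X>3\Lambda_k\ge3I/k$. By (2), $\gamma_i-1>3/k$, and so $1-1/\gamma_i>3/(2k)$. Using (2) again, $\frac23X-\Lambda_k$ is nondecreasing. It is positive at time $\sigma_\delta$, so $Z(t)>0$ for all $t\ge\sigma_\delta$.

Next, fix an integer $k\ge10/c_2$. By (4), with probability at least $1-2e^{-c_2y}$, the rule has stopped as soon as
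$$\tfrac12c_2I(t)\ge y+5k\log(k^2/\delta).$$
Lemma 9 and monotonicity give $I(t)\to\infty$ almost surely. Letting $y\to\infty$ proves that $\sigma_\delta$ is finite.

Finally, take $y=\log(1/\delta)$. With probability $1-o(1)$, the rule has stopped once $I(t)\ge C\log(1/\delta)$. Let $t$ be the integer part of the right side of (13). For small $\delta$,
$$\omega_{\lambda_*}(t)\ge\tfrac12M^{\min(1,\lambda_*)}\log(1/\delta).$$
Lemma 9 now gives (13) for large $M$. ∎

By Remark 1, one cannot take $\alpha=\delta$ while keeping $M$ fixed.

## VIII. Conclusion

We determined the asymptotic convergence time of the maximum likelihood estimator of inherent beliefs on every strongly connected network. Its power of $1/\delta$ comes from rare periods of unanimity and depends on the initial values. Its logarithmic factor comes from the growth of dissent and depends on a Perron eigenvalue. Guarding the estimator against uninformative histories gives the optimal error exponents, and stopping on the observed evidence gives polylogarithmic time on typical runs.

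### A. Limitations and Future Work

Our results fix the network and let $\delta\to0$. The exponents $\theta_a$ typically grow with $n$, so in large networks the asymptotics of Theorem 1 may appear only at very small $\delta$. Estimates uniform in $n$ and $\delta$ would describe that transition. We have not optimized the logarithmic factors of the guarded estimators, and we have not proved lower bounds for general stopping rules. Extensions to more than two opinions and to partial observation also remain open.
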